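\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Inputs:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\pp}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Shrink}{\textnormal{\textsc{Shrink}}}

\title{Committee Sampling:\\ Consensus at Optimal Risk for Any Number of Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

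\begin{abstract}
Consensus sampling \citep{kkz} combines $k$ generative models, an unknown $s$ of which are safe, into a sampler that may abstain. If the safe models have overlap $\Delta$, it keeps abstention below $\delta$ at the price of multiplying their risk by about $s\ln(1/\delta)/\Delta$. We reduce this factor to $(1+\eta)/\Delta$ for any $\eta>0$, with no dependence on $\delta$ or on the number of models. Our algorithm, committee sampling, uses the same black-box access and runs in polynomial time. Its risk bound has no additive error and holds on every input. No factor below $(1-\delta)/\Delta$ is possible, and every symmetric pointwise rule, including consensus sampling and the median, must lose the factor $s$. The algorithm avoids this loss by first selecting a subset of the models through a random shrinking process. When a constant fraction of the models may be unsafe, it also lowers the worst-case number of samples from $\Theta(s\log(1/\delta)/\Delta)$ to $O(\log(s/\delta)/\Delta)$ for fixed $\eta$, which is optimal.
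\end{abstract}

\section{Introduction}

A generative model can misbehave in ways that no reader of its output will notice. For example, it can hide a message in ordinary text so that detection is provably infeasible \citep{zamir}. One defense is redundancy: consult $k$ models, assume that $s$ of them are safe without knowing which, and release only what they agree on. A larger collection can tolerate more adversarial members. We ask whether it must also incur more risk.

\citet{kkz} made this defense precise. The models induce distributions $p_1,\ldots,p_k$, and the \emph{risk} of a distribution is the probability it gives to an unknown set $U$ of unsafe outputs. Write $p_{(1)}(U)\le\dots\le p_{(k)}(U)$ for the sorted risks, $a=k-s$ for the number of arbitrary models, and $\Delta^*$ for the largest probability mass shared by $a+1$ of the models. Their consensus sampler takes an integer $R$ and returns either an output or the abstention symbol $\bot$. Their robustness and abstention theorems say that its output distribution $q$ satisfies
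\begin{equation}\label{eq:old}
q(U)\le \frac{R}{s}\sum_{i=1}^s p_{(i)}(U)\ \text{ for all }U,
\qquad
q(\bot)\le \Bigl(1-\frac{\Delta^*}{s}\Bigr)^{R},
\end{equation}
the second for $s>k/2$. Suppose that each safe model has risk at most $\eps$, and that we want abstention at most $\delta$ whenever $\Delta^*\ge\Delta$. Then \eqref{eq:old} calls for $R\approx s\ln(1/\delta)/\Delta$ and bounds the risk by $R\eps$. The logarithm can be dropped if overlap is assumed in the safety analysis too, but the factor $s$ remains.

This factor reflects a real attack. Suppose that each safe model has its own rare mistake, and that the adversarial models endorse all $s$ of these mistakes. Every mistake now has $a+1$ supporters, as does a good output on which $a+1$ safe models agree. A symmetric rule that judges outputs one at a time cannot tell the two apart, so it inherits the \emph{sum} of the safe models' risks.

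The difference is visible across outputs. The good outputs all have the same supporters, while each mistake has a different set. We therefore choose one \emph{committee} of models first and seek consensus only within it. Every committee of more than $a$ models is safe to use, so the task is to find one that rarely abstains. Finding the $a+1$ models of largest overlap is NP-hard. We show that a possibly larger committee that does essentially as well can still be found in polynomial time.

The resulting sampler takes a risk factor $\rho>0$ and tolerances $\eta,\delta$. On every input it satisfies
\begin{equation}\label{eq:new}
q(U)\le \rho\, p_{(s)}(U)\ \text{ for all }U,
\qquad
q(\bot)\le \delta+\max\{0,\ 1+\eta-\rho\Delta^*\},
\end{equation}
in time polynomial in $k$, $\rho$, $1/\eta$ and $\log(1/\delta)$. Taking $\rho=R/s$ replaces the sum in \eqref{eq:old} by a single one of its terms. Taking $\rho=(1+\eta)/\Delta$ gives the bounds in Table~\ref{tab:compare}.

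\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Risk factor, all inputs & Risk factor if $\Delta^*\ge\Delta$ & Samples, worst case\\
\midrule
\citet{kkz} & $\Theta(s\log(1/\delta)/\Delta)$ & $s/\Delta$ & $\Theta(s\log(1/\delta)/\Delta)$\\
Committee sampling & $(1+\eta)/\Delta$ & $(1+\eta)/\Delta$ & $O(\log(s/\delta)/\Delta)$\\
Lower bound & $(1-\delta)/\Delta$ & $(1-\delta)/\Delta$ & $\Omega(\log(s/\delta)/\Delta)$\\
\bottomrule
\end{tabular}
\caption{The cost of abstaining with probability at most $\delta$ whenever $\Delta^*\ge\Delta$, shown for $k=2s-1\ge3$ and fixed $\eta\in(0,1]$. The risk factor multiplies the largest risk of a safe model. The sample lower bound is for risk factor at most $2/\Delta$, with $\Delta\le 1/2$ and $\delta\le1/4$.}
\label{tab:compare}
\end{table}

\paragraph{Contributions.}
We give (a) a polynomial-time sampler achieving \eqref{eq:new} for all $k$ and $s$ (Theorems~\ref{thm:robust} and~\ref{thm:abstain}); (b) a proof that symmetric pointwise rules lose a factor $s$ against it (Theorem~\ref{thm:pointwise}); and (c) lower bounds showing that its tradeoff between risk, abstention and overlap is optimal, and that for fixed $\eta$ so is its number of samples when $a=\Omega(k)$ or $\delta\le 1/s$ (Theorems~\ref{thm:optimal} and~\ref{thm:samples}).

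\paragraph{Limitations and costs.}
We keep the assumptions of \citet{kkz}. The unsafe distributions are arbitrary, but the oracles must report them faithfully. The guarantees concern one prompt, and the sampler abstains if overlap is too small. The factor $s$ is a worst-case gain. It matters when the safe majority is narrow or only some of the safe models overlap, and not when a large majority all agree.

\paragraph{Organization.}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:warm} gives an exponential-time warm-up. Sections~\ref{sec:alg}--\ref{sec:abstain} contain the algorithm and its guarantees. Section~\ref{sec:example} works out the attack described above, Section~\ref{sec:related} covers related work, and Section~\ref{sec:conc} concludes. The two optimality theorems are in the appendices.

\section{Notation and Oracle Access}\label{sec:notation}

We follow the notation of \citet{kkz}. Let $1\le s\le k$ and $a\defeq k-s$, and let $\pp=(p_1,\ldots,p_k)$ be distributions on a finite or countable set $Y$. For a nonnegative function $g$ on $Y$, put $g(U)\defeq\sum_{y\in U}g(y)$. The $i$th smallest of $p_1(U),\ldots,p_k(U)$ is $p_{(i)}(U)$, and $p_{(i)}(y)\defeq p_{(i)}(\{y\})$. The overlap of a nonempty set $J\subseteq[k]$, and the best overlap of $a+1$ models, are
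\[
\Delta(J)\defeq\sum_{y\in Y}\min_{i\in J}p_i(y),
\qquad
\Delta^*\defeq\max_{|J|=a+1}\Delta(J).
\]
If a majority $S$ of size $s$ is safe, then $\Delta^*\ge\Delta(S)$ whatever the other models do. For $s>k/2$, our $\Delta^*$ equals the quantity $\max_{|S|=s}\Delta_a(S)$ in the abstention theorem of \citet{kkz}. We write $x_+\defeq\max\{x,0\}$, and $\log$ is to base~2.

We use the Chernoff bounds in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $0\le u<v$, then
\begin{equation}\label{eq:chernoff}
\E X\le u\ \Rightarrow\ \Pr[X\ge v]\le e^{-(v-u)^2/(2v)},
\qquad
\E X\ge v\ \Rightarrow\ \Pr[X\le u]\le e^{-(v-u)^2/(2v)}.
\end{equation}

\paragraph{Access to the distributions.}
An algorithm may request a \emph{sample} $y\sim p_i$ or an \emph{evaluation} of $p_i(y)$. Arithmetic on real numbers and drawing a uniform real number have unit cost.

\section{Warm-up: the best quorum}\label{sec:warm}

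Call a set $J$ of exactly $a+1$ models a \emph{quorum}. For any $U$, every quorum contains one of the $s$ safest models. Hence if $\Delta(J)=\Delta^*>0$, the distribution $q(y)\propto\min_{i\in J}p_i(y)$ satisfies
\[
q(U)\le\frac{1}{\Delta^*}\min_{i\in J}p_i(U)\le\frac{p_{(s)}(U)}{\Delta^*}.
\]
This is the risk factor we want, and for constant $k$ one can try every quorum. In general there are $\binom{k}{a+1}$ of them, and finding the best is NP-hard even for explicitly given distributions. Indeed, deciding whether $a+1$ of $k$ given sets share $a+1$ elements is the balanced complete bipartite subgraph problem \citep{gj}. Padding the sets to equal size with private elements and taking uniform distributions turns this into a question about $\Delta^*$. We get around the hardness by allowing sets larger than a quorum.

\section{Committee Sampling}\label{sec:alg}

The \emph{surplus} of $I\subseteq[k]$ is $d(I)\defeq(|I|-a)_+$, the number of its members that are certain to be safe. A \emph{committee} is a set of positive surplus. For a committee $I$, define
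\[
f_I(y)\defeq\frac1{|I|}\sum_{i\in I}p_i(y),\qquad
g_I(y)\defeq\min_{\substack{H\subseteq I\\|H|=d(I)}}\frac1{d(I)}\sum_{i\in H}p_i(y),\qquad
Z_I\defeq g_I(Y).
\]
Thus $g_I(y)\le f_I(y)$ is the mean of the $d(I)$ smallest probabilities in $I$, and $Z_I$ is the acceptance rate of one round of consensus sampling run on $I$ alone. For a quorum $J$ we have $Z_J=\Delta(J)$. At the other extreme, $Z\defeq Z_{[k]}$ is the acceptance rate of the original sampler.

\paragraph{Votes.}
We learn about committees from random subsets of $[k]$. For $t>0$ let $B_{y,t}\defeq\{j:p_j(y)\ge t\}$. To draw a \emph{vote} $B$, pick $i\in[k]$ uniformly, then $y\sim p_i$, then $t$ uniformly in $(0,p_i(y)]$. If $|B_{y,t}|>a$, set $B=B_{y,t}$ with probability $(a+1)/|B_{y,t}|$. In all other cases set $B=\emptyset$. The \emph{support} of a vote for a committee $I$ is
\[
w_I(B)\defeq\frac{d(I\cap B)}{d(I)}\in[0,1].
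\]
Lemma~\ref{lem:vote} below shows that the expected support is proportional to $Z_I$.

\paragraph{The algorithm.}
The search starts with all the models. While the total support for the current committee is below a threshold, it picks a vote with probability proportional to its support and dismisses every member outside that vote. The weighting favors votes that dismiss few members. We will see that it makes the search succeed with probability at least $1/(2s)$ whenever some quorum is comfortably above the threshold.

Given $\rho>0$, $\eta\in(0,1]$ and $\delta\in(0,1/2]$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\lambda\defeq\frac{a+1}{k},\qquad
h\defeq\Bigl\lceil\frac6\eta\Bigr\rceil,\qquad
K\defeq\Bigl\lceil 2s\ln\frac4\delta\Bigr\rceil,\\
n\defeq\Bigl\lceil\frac{4\rho h^2}{\lambda}\ln\frac{64sh^2K}{\delta}\Bigr\rceil,\qquad
D\defeq\frac{\lambda n}{\rho h}.
\end{gathered}
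\end{equation}
The thresholds are $rD$ for $r=1,\ldots,h+2$. Let $L_r$ be the least integer with $(1+1/r)^{L_r}\ge 2s$. Since $h\ge6$, $(1+1/r)^r\ge2$ and $D\ge4h\ln(64sh^2K/\delta)$, every such $r$ satisfies
\begin{equation}\label{eq:basic}
r+3\le 2h,\qquad 2s\le(1+1/r)^{L_r}\le 4s,\qquad L_r\le 2h\log(4s)\le D .
\end{equation}

\begin{algorithm}[t]
\caption{Committee sampling from $k$ distributions with risk factor $\rho$}
\label{alg:main}
\begin{algorithmic}[1]
\Require Integers $k\ge s\ge1$, parameters $\rho,\eta,\delta$, and oracles for $p_1,\ldots,p_k$
\Ensure An element of $Y\cup\{\bot\}$
\State Draw independent votes $B_1,\ldots,B_n$
\State For $r=h+2,h+1,\ldots,1$, run $\Shrink(r)$ $K$ times with independent coins
\State $I\gets$ the first committee returned, or $[k]$ if every run fails
\State Draw fresh independent $y_1,\ldots,y_n\sim f_I$ \label{line:fresh}
\State Accept each $y_j$ independently with probability $g_I(y_j)/f_I(y_j)$; let $X$ be the number accepted
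\State With probability $\min\{1,\rho X/n\}$ \textbf{return} $y_j$ for a uniformly random accepted $j$ \label{line:out}
\State \Return $\bot$
\Statex
\Procedure{Shrink}{$r$}
\State $I\gets[k]$, \ $P\gets\emptyset$ \Comment{$P$ records the votes used in this run}
\For{$\ell=1$ to $L_r$}
\State \textbf{if} $\sum_{j\notin P}w_I(B_j)\ge rD$ \textbf{then return} $I$ \label{line:test}
\State Pick $j\notin P$ with probability $w_I(B_j)/(rD)$; with the leftover probability, \textbf{fail} \label{line:pick}
\State $I\gets I\cap B_j$, \ $P\gets P\cup\{j\}$
\EndFor
\State \textbf{fail}
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is well defined. The probabilities in line~\ref{line:pick} sum to less than one because the test in line~\ref{line:test} did not pass. Only votes of positive support can be picked, so $I$ is always a committee.

\begin{lemma}[Efficiency]\label{lem:eff}
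Algorithm~\ref{alg:main} uses
\[
2n=O\Bigl(1+\frac{k}{a+1}\cdot\frac{\rho}{\eta^2}\log\frac{s}{\eta\delta}\Bigr)
\]
samples, at most $k$ evaluations per sample, and time polynomial in $k$, $\rho$, $1/\eta$ and $\log(1/\delta)$.
\end{lemma}
\begin{proof}
Each vote, and each candidate in line~\ref{line:fresh}, costs one sample, at most $k$ evaluations and a sort. There are at most $2hK$ runs of $\Shrink$. They make no oracle calls, and each has at most $2h\log(4s)$ iterations of $O(kn)$ operations.
\end{proof}

\begin{lemma}[Expected support]\label{lem:vote}
For every committee $I$, a vote $B$ satisfies $\E\,w_I(B)=\lambda Z_I$.
\end{lemma}
\begin{proof}
With respect to counting measure in $y$ and Lebesgue measure in $t>0$, the pair $(y,t)$ has density $\frac1k\sum_i\one[t\le p_i(y)]=|B_{y,t}|/k$. Multiplying by the probability of keeping $B_{y,t}$ gives $\lambda$ wherever $|B_{y,t}|>a$. Elsewhere $d(I\cap B_{y,t})=0$. Hence
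\[
\E\,d(I\cap B)=\lambda\sum_y\int_0^\infty d(I\cap B_{y,t})\,dt .
\]
Fix $y$ and list the values $p_i(y)$, $i\in I$, as $v_1\ge\dots\ge v_{|I|}$. Then $d(I\cap B_{y,t})$ is the number of $j>a$ with $v_j\ge t$. Its integral is $\sum_{j>a}v_j=d(I)g_I(y)$. Sum over $y$ and divide by $d(I)$.
\end{proof}

\section{Robustness properties}\label{sec:robust}

\citet{kkz} call $q$ \emph{$R$-robust} if it satisfies the first inequality of \eqref{eq:old}. They also mention the following condition, which we take as our yardstick.

\begin{definition}[Competitive risk]\label{def:comp}
A distribution $q$ on $Y\cup\{\bot\}$ is \emph{$\rho$-competitive} relative to $\pp$ if $q(U)\le\rho\,p_{(s)}(U)$ for all $U\subseteq Y$.
\end{definition}

Since $\frac1s\sum_{i\le s}p_{(i)}(U)\le p_{(s)}(U)\le\sum_{i\le s}p_{(i)}(U)$, the notions are related by
\begin{equation}\label{eq:chain}
(R/s)\text{-competitive}\ \Longrightarrow\ R\text{-robust}\ \Longrightarrow\ R\text{-competitive}.
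\end{equation}
Corollary~\ref{cor:dominate} will give the leftmost property at the abstention rate that \eqref{eq:old} gives for the middle one.

\begin{theorem}[Committee robustness]\label{thm:robust}
For every $\pp$ and every choice of parameters, the output distribution of Algorithm~\ref{alg:main} is $\rho$-competitive relative to $\pp$.
\end{theorem}
\begin{proof}
Fix $U$, and condition on the committee $I$, which is chosen before $y_1,\ldots,y_n$ are drawn. At most $a$ indices have $p_i(U)>p_{(s)}(U)$. So there is a set $H\subseteq I$ of $d(I)$ indices with $p_i(U)\le p_{(s)}(U)$, and
\[
g_I(U)\le\frac1{d(I)}\sum_{i\in H}p_i(U)\le p_{(s)}(U).
\]
For each $j$, the probability that $y_j$ lies in $U$ and is accepted equals $g_I(U)$. Given all the candidates and acceptance decisions, line~\ref{line:out} selects any particular accepted $j$ with probability $\frac1X\min\{1,\rho X/n\}\le\rho/n$. Summing over $j$, the output lies in $U$ with probability at most $\rho\,g_I(U)\le\rho\,p_{(s)}(U)$. Now average over $I$.
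\end{proof}

The proof uses nothing about how $I$ was found. An unlucky search can cause abstention but cannot break the risk bound, which is why $\eta$ and $\delta$ do not appear in it. This matters when the risks of interest are as small as $2^{-128}$.

\begin{corollary}[Adversarial models]\label{cor:adv}
If $s$ of the distributions each give $U$ probability at most $\eps$, then Algorithm~\ref{alg:main} has risk at most $\rho\eps$, however the others are chosen.
\end{corollary}
\begin{proof}
The hypothesis says that $p_{(s)}(U)\le\eps$.
\end{proof}

\subsection{Steganography and leakage}

Let $U$ be the set of outputs that decode to a given secret. If each safe model produces such an output with probability at most $\eps$, then by Corollary~\ref{cor:adv} the adversary transmits the secret with probability at most $\rho\eps$.

\citet{kkz} also prove that if $s$ distributions are fixed and the rest depend on a random message, then an $R$-robust output has mutual information at most $\log(R+1)$ with the message. By \eqref{eq:chain} this applies to our sampler with $R=s\rho$. Here a dependence on $s$ is unavoidable. Let $k=2s-1$, let the $j$th safe model always output $j$, and let the others always output a uniform message $M\in[s]$. Then $\Delta^*=1$, and a competitive sampler that does not abstain must output $M$.

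\section{Abstention bounds}\label{sec:abstain}

The committee that the algorithm finds competes with both the best quorum and the full set of models.

\begin{theorem}[Abstention]\label{thm:abstain}
Let $\Gamma\defeq\max\{\Delta^*,Z\}$. For every $\pp$, the output distribution of Algorithm~\ref{alg:main} satisfies
\[
q(\bot)\le\delta+(1+\eta-\rho\Gamma)_+ .
\]
In particular, with $\rho=(1+\eta)/\Delta$ it abstains with probability at most $\delta$ whenever $\Delta^*\ge\Delta$.
\end{theorem}

The proof needs two lemmas about a single run of $\Shrink(r)$, where $1\le r\le h+2$. The first shows that the run has a fair chance of returning a committee. The point is that the weight of a vote in line~\ref{line:pick} exactly cancels its effect on $1/d(I)$.

\begin{lemma}[The search succeeds]\label{lem:complete}
Fix the votes. If some quorum $J$ is contained in at least $(r+2)D$ of them, then $\Shrink(r)$ returns a committee with probability at least $1/(2s)$.
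\end{lemma}
\begin{proof}
Let $\gamma\defeq1+1/r$. We show by induction on $b$ that from any state $(I,P)$ with $J\subseteq I$ and $b$ iterations left, the run returns a committee with probability at least
\[
\frac1{d(I)}-\gamma^{-b}.
\]
For $b=0$ this bound is nonpositive. Let $b\ge1$. If the test in line~\ref{line:test} passes, the probability is one. Otherwise let $G\defeq\{j\notin P:J\subseteq B_j\}$. By \eqref{eq:basic}, $|P|\le L_r\le D$, so $|G|\ge(r+1)D$. An index $j\in G$ is picked with probability
\[
\alpha_j=\frac{d(I\cap B_j)}{rD\,d(I)},\qquad\text{where }\sum_{j\in G}\alpha_j\le1.
\]
Let $u_j\ge0$ be the probability of returning a committee after picking $j$. The induction hypothesis applies to $u_j$ because $J\subseteq I\cap B_j$. So the probability of returning a committee is at least
\[
\frac1\gamma\sum_{j\in G}\alpha_ju_j
\ \ge\ \frac1\gamma\sum_{j\in G}\alpha_j\Bigl(\frac1{d(I\cap B_j)}-\gamma^{-(b-1)}\Bigr)
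\ \ge\ \frac{|G|}{\gamma rD\,d(I)}-\gamma^{-b}
\ \ge\ \frac1{d(I)}-\gamma^{-b}.
\]
This completes the induction. Initially $d(I)=s$ and $\gamma^{-b}=\gamma^{-L_r}\le1/(2s)$.
\end{proof}

The second lemma shows that a returned committee really has a high acceptance rate. This needs care, because the same votes are used to build committees and to test them. A union bound over all $2^k$ subsets would put a factor $k$ in place of $\log s$ in Lemma~\ref{lem:eff}. We instead weight each committee by the chance that the run reaches it. Put
\begin{equation}\label{eq:beta}
\beta\defeq e^{-D/(4h)}\le\frac{\delta}{64sh^2K}.
\end{equation}

\begin{lemma}[The search does not overfit]\label{lem:sound}
Over the votes and its own coins, the probability that $\Shrink(r)$ returns a committee $I$ with $\rho Z_I<(r-1)/h$ is at most $8sh\beta$.
\end{lemma}
\begin{proof}
A \emph{path} is a sequence $\pi=(j_1,\ldots,j_\ell)$ of distinct indices in $[n]$. Let $I_\pi\defeq[k]\cap B_{j_1}\cap\dots\cap B_{j_\ell}$, and let $\mathcal F_\pi$ be the $\sigma$-field generated by these $\ell$ votes. When $I_\pi$ is a committee, define
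\[
\sigma_\pi\defeq\sum_{j\notin\pi}w_{I_\pi}(B_j),\qquad \mu_\pi\defeq(n-\ell)\lambda Z_{I_\pi}.
\]
Given $\mathcal F_\pi$, the score $\sigma_\pi$ is a sum of independent $[0,1]$-valued variables, and its mean is $\mu_\pi$ by Lemma~\ref{lem:vote}. Call $\pi$ \emph{misjudged} if $I_\pi$ is a committee and either
\[
\sigma_\pi\ge rD\ \text{ and }\ \mu_\pi<(r-1)D,
\qquad\text{or}\qquad
\sigma_\pi<rD\ \text{ and }\ \mu_\pi>(r+1)D .
\]
Given $\mathcal F_\pi$, at most one of these cases is possible, so \eqref{eq:chernoff} and \eqref{eq:basic} give
\begin{equation}\label{eq:mis}
\Pr[\pi\text{ is misjudged}\mid\mathcal F_\pi]\le e^{-D/(2(r+1))}\le\beta .
\end{equation}
If the run returns $I_\pi$ with $\rho Z_{I_\pi}<(r-1)/h$, then $\sigma_\pi\ge rD$ and $\mu_\pi\le\lambda nZ_{I_\pi}=hD\rho Z_{I_\pi}<(r-1)D$. So it suffices to bound the probability that line~\ref{line:test} ever tests a misjudged path.

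Let $A_\pi$ be the event that for every proper prefix $\pi'$ of $\pi$, the set $I_{\pi'}$ is a committee and $\mu_{\pi'}\le(r+1)D$. Define the $\mathcal F_\pi$-measurable weight
\[
W_\pi\defeq\one[A_\pi]\,\frac{d(I_\pi)}{s\,(rD)^\ell}.
\]
Given all the votes, the probabilities in line~\ref{line:pick} telescope, so the run reaches $\pi$ with probability at most $d(I_\pi)/(s(rD)^\ell)$. Suppose $\pi$ is the first misjudged path tested. Then each proper prefix had score below $rD$ and was not misjudged, so $A_\pi$ holds. With \eqref{eq:mis}, this gives
\begin{equation}\label{eq:first}
\Pr[\pi\text{ is the first misjudged path tested}]\le\E\bigl[W_\pi\one[\pi\text{ is misjudged}]\bigr]\le\beta\,\E W_\pi .
\end{equation}

It remains to sum the weights. Write $\pi j$ for $\pi$ extended by an index $j\notin\pi$. The event $A_{\pi j}$ is the same for all such $j$, belongs to $\mathcal F_\pi$, and implies both $A_\pi$ and $\mu_\pi\le(r+1)D$. On this event,
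\[
\sum_{j\notin\pi}\E[d(I_\pi\cap B_j)\mid\mathcal F_\pi]=d(I_\pi)\mu_\pi\le(r+1)D\,d(I_\pi).
\]
Therefore $\sum_{j\notin\pi}\E W_{\pi j}\le(1+1/r)\,\E W_\pi$. The empty path has weight one, so the paths of length $\ell$ have total expected weight at most $(1+1/r)^\ell$. Only paths of length less than $L_r$ are tested. Summing \eqref{eq:first} over them and using \eqref{eq:basic} gives at most
\[
\beta\sum_{\ell=0}^{L_r-1}(1+1/r)^\ell\le\beta\, r(1+1/r)^{L_r}\le 4sr\beta\le8sh\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstain}]
We may assume $\rho\Gamma>\eta$, since otherwise the bound exceeds one. Then $h\rho\Gamma>6$, so
\[
r\defeq\min\{h+2,\ \lfloor h\rho\Gamma\rfloor-3\}
\]
is at least $3$. Let $I^*$ be a quorum or $[k]$, chosen so that $Z_{I^*}=\Gamma$. We exclude four events, each of probability at most $\delta/4$.

\emph{First, that $I^*$ has total support below $(r+2)D$.} By Lemma~\ref{lem:vote}, $\sum_jw_{I^*}(B_j)$ has mean $\lambda n\Gamma=h\rho\Gamma D\ge(r+3)D$. By \eqref{eq:chernoff} and \eqref{eq:basic}, the event has probability at most $e^{-D/(2(r+3))}\le\beta\le\delta/4$.

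\emph{Second, that $I^*$ has enough support but all $K$ runs of $\Shrink(r)$ fail.} If $I^*=[k]$, every such run returns at its first test. If $I^*$ is a quorum, then $w_{I^*}(B)=\one[I^*\subseteq B]$, so Lemma~\ref{lem:complete} applies. The runs are independent given the votes, and they all fail with probability at most $e^{-K/(2s)}\le\delta/4$.

\emph{Third, that for some $r'$ a run of $\Shrink(r')$ returns $I$ with $\rho Z_I<(r'-1)/h$.} There are at most $2hK$ runs. By Lemma~\ref{lem:sound} and \eqref{eq:beta}, the probability is at most $16sh^2K\beta\le\delta/4$.

The thresholds are tried in decreasing order. So outside these three events the chosen committee comes from some $r'\ge r$, and it satisfies $\rho Z_I\ge(r-1)/h$.

\emph{Fourth, that $I$ satisfies this inequality but $\rho X/n<(r-2)/h$.} Let $D'\defeq n/(\rho h)\ge D$. Given $I$, the count $X$ is binomial with mean $nZ_I\ge(r-1)D'$. By \eqref{eq:chernoff}, it is below $(r-2)D'$ with probability at most $e^{-D'/(2(r-1))}\le\beta\le\delta/4$.

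Outside all four events,
\[
\frac{\rho X}{n}\ge\frac{r-2}{h}\ge\min\Bigl\{1,\ \rho\Gamma-\frac6h\Bigr\}\ge\min\{1,\ \rho\Gamma-\eta\}.
\]
Line~\ref{line:out} then declines to return an output with probability at most $(1+\eta-\rho\Gamma)_+$.
\end{proof}

Given any positive lower bound on the overlaps of interest, the tolerances can be absorbed entirely. This allows a direct comparison with \eqref{eq:old}.

\begin{corollary}[One term in place of the sum]\label{cor:dominate}
Let $s,R\ge2$ be integers and let $\Delta_0\in(0,1]$. There is a sampler, running in time polynomial in $k$, $R$ and $1/\Delta_0$, such that $q(U)\le\frac Rs\,p_{(s)}(U)$ for all $\pp$ and $U$, and $q(\bot)\le(1-\Delta^*/s)^R$ whenever $\Delta^*\ge\Delta_0$.
\end{corollary}
\begin{proof}
Take $\rho=R/s$, $\eta=\Delta_0^2/(2s^2)$ and $\delta=\min\{\eta,2^{-R}\}$. The risk and time bounds are Theorem~\ref{thm:robust} and Lemma~\ref{lem:eff}. Let $x=\Delta^*/s\le1/2$. If $\Delta^*\ge\Delta_0$, then $\delta+\eta\le x^2$, and Theorem~\ref{thm:abstain} gives $q(\bot)\le\max\{2^{-R},\,1-Rx+x^2\}$. The first term is at most $(1-x)^R$. So is the second, because $(1-x)^R-1+Rx$ equals $x^2$ at $R=2$ and grows by $x-x(1-x)^R\ge0$ when $R$ increases by one.
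\end{proof}

\section{A synthetic example}\label{sec:example}

We now compute the effect of the attack from the introduction. It shows that no sharper analysis of the earlier algorithms could give \eqref{eq:new}. Call $q$ \emph{pointwise} for $\pp$ if $q(y)=q(y')$ whenever the lists $(p_i(y))_{i\in[k]}$ and $(p_i(y'))_{i\in[k]}$ are permutations of each other. This covers the uniform mixture, every rule proportional to an order statistic such as the median, and consensus sampling, whose output probabilities on $Y$ are proportional to $g_{[k]}$.

\begin{theorem}[Pointwise rules lose a factor $s$]\label{thm:pointwise}
Let $s>a\ge1$, and let $c,N$ be integers with $1\le c<N$ and $N\ge s$. There is an input with $\Delta^*=c/N$ on which every pointwise $\rho$-competitive distribution $q$ has
\[
\rho\ge(1-q(\bot))\,\frac{s}{\Delta^*+s/N}.
\]
\end{theorem}
\begin{proof}
Each model is uniform on $N$ outputs. Models $1,\ldots,a+1$ share a set $C$ of $c$ outputs. Let $U=\{u_1,\ldots,u_s\}$ be disjoint from $C$, where $u_j$ belongs to model $j$ and to models $s+1,\ldots,k$. Fill the supports with outputs that belong to one model only. The quorum $[a+1]$ has overlap $c/N$, and every other quorum has overlap at most $1/N$.

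Outside $C\cup U$ we have $p_{(s)}(y)=0$, so $q(y)=0$. Each output in $C\cup U$ has probability $1/N$ under exactly $a+1$ models and zero under the rest, so $q$ is constant on $C\cup U$. Thus $q(U)=(1-q(\bot))\,s/(c+s)$, while $p_{(s)}(U)=1/N$.
\end{proof}

For instance, take $k=99$, $s=50$, $N=10^6$ and $c=N-1$. The fifty safe models are almost identical, and each has risk $10^{-6}$. An output of consensus sampling, or of the median, is unsafe with probability about $5\times10^{-5}$. Committee sampling with $\eta=0.1$ and $\rho=1.1/\Delta^*$ has risk at most $1.11\times10^{-6}$ and abstains with probability at most $\delta$, for any chosen $\delta$.

\section{Related Work}\label{sec:related}

\paragraph{Consensus sampling and its successors.}
The problem, the oracle model and the acceptance rule that we apply inside a committee are due to \citet{kkz}, who build on the copyright protection scheme of \citet{vyas}. They prove that on each input their output distribution is Pareto optimal for abstention against the least $R$ for which it is $R$-robust. Our results are consistent with this. Robustness compares risk with an average, and so it cannot see the gap of a factor $s$ between the two ends of \eqref{eq:chain}.

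\citet{cui} replace abstention by a choice among the rejected candidates. Their risk bound adds a term for this fallback to the bound in \eqref{eq:old}, and that term depends on the overlap. \citet{narang} study token-level minimum and quorum rules empirically. Their quorum rule is an order statistic, so on single-token outputs it falls under Theorem~\ref{thm:pointwise}. \citet{ertan} bound the influence of misbehaving agents by adding noise to counts of claims. \citet{he} and \citet{vijay} bound divergence from an anchor model that is known to be safe. We know of no earlier polynomial-time sampler whose risk factor at a given overlap is independent of the number of models.

\paragraph{Fault-tolerant aggregation.}
Choosing a mutually consistent subset of the inputs by exhaustive search, as in our warm-up, is a standard device in Byzantine-robust learning \citep{elmhamdi}. Definition~\ref{def:comp} is a one-sided, multiplicative relative of the requirement in Byzantine vector consensus that the output lie in the convex hull of the honest inputs \citep{mendes,vaidya}.

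\paragraph{Randomized search.}
$\Shrink$ follows the pattern of the contraction algorithm of \citet{karger}, in which a hidden optimum survives a sequence of random reductions with inverse polynomial probability. Intersecting random neighborhoods is the basic step of dependent random choice \citep{fox}. The closest precedent we know for the weighting in Lemma~\ref{lem:complete} is in list decoding. There, \citet{ahs} bias each pruning step by the dimension that remains and obtain a success probability inversely proportional to the initial dimension. What we add is the relaxation from quorums to committees, the identity of Lemma~\ref{lem:vote}, which makes the total weight of the available steps measure a committee's acceptance rate, and the analysis of vote reuse in Lemma~\ref{lem:sound}.

\paragraph{Sampling tools.}
Discarding a vote according to its size is the device that \citet{karpluby} use to sample from a union of sets. Line~\ref{line:out} is a simple fixed-sample approximation to a linear Bernoulli factory \citep{nacu,huber}. It accounts for removing the factor $\ln(1/\delta)$, whereas the committee accounts for removing the factor $s$.

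\section{Conclusions, Limitations, and Future Work}\label{sec:conc}

Not knowing which models are safe costs a factor of $1/\Delta$ in risk, however many models there are and however narrow the safe majority. This factor can be approached in polynomial time with black-box access, and the risk bound survives when the hoped-for overlap is absent.

\paragraph{Limitations.}
The sampler does not create overlap, and its running time grows with $1/\Delta$. Its optimality is in terms of $\Delta^*$. On a particular input, another $\rho$-competitive distribution may abstain less. We have not tested it on real models.

\paragraph{Future directions.}
It would be useful to know whether the smallest abstention rate of a $\rho$-competitive distribution, or just $\max_IZ_I$, can be approached efficiently on every input. For fixed $\eta$, our sample bounds leave a gap of at most a factor $O(\log s)$ when $a=o(k)$ and $\delta>1/s$.

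\appendix

\section{Optimality}\label{app:optimal}

The abstention bound \eqref{eq:new} is within $\eta+\delta$ of the best possible, even with unlimited computation. With a bare safe majority, this is true for every choice of the safe models.

\begin{theorem}[Optimal tradeoff]\label{thm:optimal}
Let $a\ge1$ and $\rho>0$.
\begin{enumerate}
\item[(a)] For each $\Delta\in[0,1]$ there is an input with $\Delta^*=Z=\Delta$ on which every $\rho$-competitive $q$ has $q(\bot)\ge1-\rho\Delta$.
\item[(b)] Let $k=2s-1$ and $|S|=s$. Let $(p_i)_{i\in S}$ be any distributions that all give probability zero to some output $y_0$. The other distributions can be chosen so that every $\rho$-competitive $q$ has $q(\bot)\ge1-\rho\Delta(S)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Applying Definition~\ref{def:comp} to singletons and summing gives $q(Y)\le\rho\sum_yp_{(s)}(y)$.

For (a), let $Y=\{0,1,\ldots,k\}$, and let $p_i$ put mass $\Delta$ on $0$ and $1-\Delta$ on $i$. Since $s<k$, we have $p_{(s)}(0)=\Delta$ and $p_{(s)}(y)=0$ for $y\ne0$. Likewise $\Delta^*=Z=\Delta$.

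For (b), let the other $s-1$ models always output $y_0$. Then $p_{(s)}(y)=\min_{i\in S}p_i(y)$ for every $y$, and these values sum to $\Delta(S)$.
\end{proof}

In particular, abstention at most $\delta$ at overlap $\Delta$ forces $\rho\ge(1-\delta)/\Delta$.

\section{Sample lower bound}\label{app:samples}

\begin{theorem}[Number of samples]\label{thm:samples}
Let $a\ge1$, let $\rho\ge4$ be rational, and let $0<\delta\le1/4$. Consider a sampler that, for every finite $Y$ and every input, requests at most $m$ samples and at most $m'$ evaluations. Suppose that it is always $\rho$-competitive, and that it abstains with probability at most $\delta$ whenever $\Delta^*\ge2/\rho$. Then, whatever the value of $m'$,
\[
m\ge\max\Bigl\{\frac\rho4\Bigl\lfloor\frac{k}{a+1}\Bigr\rfloor\ln\frac1\delta,\ \ \frac\rho6\ln\Bigl(1+\frac s4\Bigr)\Bigr\}.
\]
\end{theorem}

Algorithm~\ref{alg:main} with $\eta=1$ meets these requirements with $O\bigl(\frac{k}{a+1}\rho\log\frac s\delta\bigr)$ samples. The two bounds agree up to a constant factor if $a=\Omega(k)$ or $\delta\le1/s$.

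\begin{proof}
\emph{Reduction to types.}
Let $\nu$ assign nonnegative rational weights to the nonempty subsets of $[k]$, with $\sum_{B\ni i}\nu(B)=1$ for each $i$. For a large common denominator $N$, create $N\nu(B)$ points of \emph{type} $B$. Let $p_i$ be uniform on the $N$ points whose type contains $i$. Place these points, of which there are at most $kN$, in $Y=[N^2]$ by a uniformly random injection.

In the \emph{ideal experiment} for $\nu$, a request for a sample from $p_i$ draws a type $B\ni i$ with probability $\nu(B)$. It attaches this type to a uniformly random label that has not yet been sampled or evaluated. Evaluations at sampled labels are answered according to their types, and all other evaluations return zero.

Reveal the injection as the sampler runs. The real and ideal experiments can be coupled to agree unless a sample repeats a point, or an evaluation at a new label hits a point. These events have probability at most $m/N$ and $kN/(N^2-m-m')$ per request, respectively. So the two abstention probabilities differ by $o(1)$ as $N\to\infty$. In the ideal experiment, only the types depend on $\nu$.

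We will also use that a competitive sampler never returns an output to which at most one model gives positive probability, since there $p_{(s)}(y)=0$. Put $\Delta\defeq2/\rho\le1/2$.

\emph{The first bound.}
Fix $G=\lfloor k/(a+1)\rfloor$ disjoint quorums. Let $\nu_0$ give weight one to each singleton. On these inputs the sampler always abstains. In the ideal experiment for $\nu_0$, let $m_J$ be the number of samples requested from members of $J$. One of the $G$ quorums has $\E_0m_J\le m/G$.

For this $J$, let $\nu_J$ give weight $\Delta$ to $J$, weight $1-\Delta$ to each singleton inside $J$, and weight one to the other singletons. These inputs have $\Delta^*=\Delta$. An ideal transcript under $\nu_0$ has its probability multiplied by $(1-\Delta)^{m_J}$ under $\nu_J$. Hence, by Jensen's inequality,
\[
\delta+o(1)\ge\E_0(1-\Delta)^{m_J}\ge(1-\Delta)^{m/G}\ge e^{-2\Delta m/G}.
\]
Letting $N\to\infty$ gives $m\ge\frac{\rho G}4\ln(1/\delta)$.

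\emph{The second bound.}
Let $A=\{s+1,\ldots,k\}$. For $\theta\in[0,1]^s$, let $P_\theta$ be the law of a random set $V\subseteq[s]$ that contains each $j$ independently with probability $\theta_j$. Define
\[
\nu_\theta(A\cup V)=P_\theta(V)\quad(V\subseteq[s]),\qquad \nu_\theta(\{j\})=1-\theta_j\quad(j\in[s]).
\]
One draw $V\sim P_\theta$ simulates an ideal sample from any $p_i$: the type is $A\cup V$ if this set contains $i$, and $\{i\}$ otherwise.

In the null case, every $\theta_j$ equals $\alpha\defeq1/(2\rho)$. The set $U$ of points whose type contains $A$ has $p_{(s)}(U)=\alpha$, so $q(U)\le1/2$. No output outside $U$ is ever returned, so the sampler abstains with probability at least $1/2$. In the $j$th alternative, $\theta_j$ is raised to $\Delta$. Then $\Delta(A\cup\{j\})=\Delta$, so the sampler abstains with probability at most $1/4$. Letting $N\to\infty$, we conclude that the laws of $m$ draws of $V$ under the null and under a uniformly random alternative have total variation distance at least $1/4$.

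Let $\Lambda_j$ be the likelihood ratio of the $j$th alternative to the null on these $m$ draws. It depends only on which draws contain $j$. So under the null, $\Lambda_1,\ldots,\Lambda_s$ are independent, with mean one and second moment $(1+\chi)^m$, where
\[
\chi=\frac{(\Delta-\alpha)^2}{\alpha(1-\alpha)}=\frac{9}{2\rho(1-\alpha)}\le\frac6\rho .
\]
By the Cauchy--Schwarz inequality,
\[
\frac14\le\frac12\,\E\Bigl|\frac1s\sum_{j=1}^s\Lambda_j-1\Bigr|\le\frac12\sqrt{\frac{(1+\chi)^m-1}{s}} .
\]
Thus $e^{6m/\rho}\ge(1+\chi)^m\ge1+s/4$, which is the second bound.
\end{proof}

\end{document}
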